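# A Sharp Area–Perimeter Law for Constant-Speed Unicycle Robots in Bounded Geofences of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot that cannot stop and has turning radius $\rho$ may be unable to avoid the boundary of its geofence. This paper bounds the affected region using only the size of that boundary. Consider a point robot in a bounded open planar region of perimeter $P$, static obstacles included. We prove that, outside a set of area at most $\rho P$, the robot can start with any heading and safely return to the same position with any other heading. Equality holds for every smooth geofence when $\rho$ is small enough, and for every disc of radius at least $2\rho$. In a bounded region of $\mathbb R^n$ with volume $V$ and boundary area $P$, the poses that lie on no safe closed trajectory form a fraction at most $\rho P/((n-1)V)$. Hence a safe closed orbit exists if $(n-1)V>\rho P$, and this constant is optimal in every dimension $n\ge2$. We also find how fast the turn rate must grow near the fence for all poses of a connected geofence to be mutually reachable. Finally, in a bounded geofence, we construct a smooth feedback on each component of the set of reversible poses that steers almost every pose to a prescribed orbit in that component.

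**Index Terms**—Geofencing control, unicycle robot, bounded turn rate, inevitable collision states, isoperimetric inequality, orbit stabilization.

## I. Introduction

Fixed-wing aircraft and similar vehicles must keep moving while they remain inside a geofence. Singh and Jain [1] stabilize a constant-speed unicycle on a circle inside a nonconcentric circular fence. They make the constraint uniform by a Möbius transformation and then apply a barrier Lyapunov function. Their multi-robot sequel [2] treats an irregular fence by inscribing a circle in it. The design in [1] does not enforce a prescribed turning limit, and it relies on the fence being a circle. This leaves a basic question: what can be guaranteed for a turn-limited robot when the geofence has arbitrary shape and contains obstacles?

The main difficulty is that obstacles interact. A pose can be safe for each obstacle separately and still lead to an inevitable collision with their union [3]. Barrier functions are available for simple constraints such as half-planes [4], and planners often certify safety by ending on a free loiter circle [5]. Reachable sets are understood in convex polygons [6], but deciding reachability among polygonal obstacles is NP-hard [7]. The guarantees for dense clutter in [8] assume a random environment.

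Two classical facts relate orbits to the area $A$ and perimeter $P$. A Jordan domain contains a disc of radius $A/P$ [9], but this fails once there are obstacles. For regions bounded by several smooth curves, averaging over circles with Poincaré's formula [10] gives a free circle of radius $\rho$ when $A>2\rho P$. Neither fact controls all headings at a position. Controllability is known on compact surfaces without boundary [11], where no collision can occur. We know of no earlier bound, in terms of perimeter alone, on the area from which some heading leads to an inevitable collision.

Our approach constructs no maneuver. Time reversal pairs off the poses that cannot be reversed, and we select one pose from each pair so that the selected set can never be left. Steering forces a volume flux into this set, and that flux can exit only through the fence. Flux across the boundary of a reachable set was used by Burago, Ivanov and Novikov [12] for swimmers in incompressible currents. The selection is a continuous analogue of the implication-graph argument for 2-satisfiability [13], and our invariant sets behave like the future sets of causality theory [14]. The feedback design uses Rantzer's density method [15] and its convexity [16].

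*Summary of Contributions:* First, we prove an isoperimetric inequality for the irreversible poses of any bounded geofence in $\mathbb R^n$ (Theorem 1). In the plane, it shows that every heading can be changed into every other outside an area $\rho P$ (Theorem 2). Second, we show that these bounds are attained and that the resulting criterion for an orbit is sharp (Theorem 3). The orbit need not be a circle (Example 2). Third, we treat barrier-type turn rates in connected geofences (Theorem 4). If $d$ is the distance to the fence, the strict bound $K/d$ gives controllability in all of them exactly when $K>1$. Fourth, for bounded geofences, we realize these reachability results by smooth feedback, up to a null set of initial poses (Theorem 5).

*Paper Structure:* Section II reviews isoperimetry on the sphere. Section III states the model and the problem. Section IV derives the flux inequality, and Section V applies it to bounded turn rates. Section VI treats barrier-type turn rates and feedback. Section VII concludes, and two appendices contain the longer proofs.

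*Preliminaries:* Throughout, $n\ge2$ and $\mathbb S^{n-1}$ is the unit sphere in $\mathbb R^n$. The symbol $|\cdot|$ denotes the norm of a vector or the natural measure of a set. We put $\sigma=|\mathbb S^{n-2}|$, with $\sigma=2$ for $n=2$, and identify $\mathbb R^2$ with $\mathbb C$.

A *geofence* is a nonempty open set $\Omega\subsetneq\mathbb R^n$. Obstacles belong to its complement, and $d(q)$ is the distance from $q$ to that complement.

**Definition 1** (Perimeter). For a bounded geofence,
$$P=P(\Omega)=\liminf_{\varepsilon\downarrow0}\frac{|\{q\in\Omega: d(q)<\varepsilon\}|}{\varepsilon}. \tag{1}$$

For a piecewise smooth boundary, this is its total length or area, with thin walls counted on both sides. We will use the cutoffs
$$\varphi_\varepsilon=\min\Big\{1,\frac{(d-\varepsilon^2)_+}{\varepsilon-\varepsilon^2}\Big\},\qquad 0<\varepsilon<1. \tag{2}$$
They tend to $1$ pointwise on $\Omega$. If $\Omega$ is bounded, they have compact support in $\Omega$ and satisfy $\liminf_{\varepsilon\downarrow0}\int|\nabla\varphi_\varepsilon|\le P$.

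## II. A Review of Isoperimetry on the Sphere

The perimeter of a measurable set $E\subset\mathbb S^{n-1}$ is
$$\operatorname{Per}(E)=\sup_Y\int_E\operatorname{div}Y\,dv, \tag{3}$$
where $Y$ ranges over smooth tangent fields with $|Y|\le1$.

For $b\in(0,1]$, let $\alpha\in(0,\pi/2]$ be the angular radius of two antipodal caps that together cover the fraction $b$ of the sphere. Define
$$\Psi_n(b)=\sin^{n-2}\alpha,\qquad \Psi_n(0)=0.$$
This function is nondecreasing. For example, $\Psi_2(b)=1$ for all $b>0$, and $\Psi_3(b)=\sqrt{b(2-b)}$.

**Lemma 1** (Lévy–Schmidt inequality; see [17]). *If $|E|=\frac b2|\mathbb S^{n-1}|$ with $b\in[0,1]$, then $\operatorname{Per}(E)\ge\sigma\Psi_n(b)$.*

**Lemma 2** (Elementary estimates). *The following hold:*

*(a) $\Psi_n(b)\ge b$.*

*(b) $(n-1)\left|\int_Ev\,dv\right|\le\min\{\sigma,\operatorname{Per}(E)\}$ for every measurable $E$.*

*Proof.* (a) The substitution $\sin t=\sin\alpha\sin s$, for which $\cos t\ge\cos s$, gives
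$$\int_0^\alpha\sin^{n-2}t\,dt\le\sin^{n-1}\alpha\int_0^{\pi/2}\sin^{n-2}s\,ds.$$
Thus $b\le\sin^{n-1}\alpha\le\Psi_n(b)$.

(b) Let $e$ be a unit vector. Then $\int_Ee\cdot v\,dv\le\int(e\cdot v)_+\,dv=\sigma/(n-1)$. Moreover, the tangent field $(e\cdot v)v-e$ has norm at most $1$ and divergence $(n-1)\,e\cdot v$. Using it in (3) gives the other bound. ∎

## III. System Model and Problem Description

### A. System Model

We scale time so that the speed is one. A *pose* is a pair $\xi=(q,v)$ in $\mathcal X=\Omega\times\mathbb S^{n-1}$, and the robot obeys
$$\dot q=v,\qquad \dot v=u,\qquad u\perp v,\qquad |u|<k(q), \tag{4}$$
where $k:\Omega\to(0,\infty)$ is continuous. For $n=2$, writing $v={\rm e}^{i\theta}$ and $u=i\omega v$ gives the unicycle $\dot\theta=\omega$ of [1]. A turning radius $\rho$ corresponds to $k\equiv1/\rho$.

A *safe trajectory* is a $C^1$, piecewise $C^2$ curve in $\Omega$ that satisfies (4), including for one-sided second derivatives. Allowing $|u|=k$ would only add trajectories, so our guarantees also hold under that convention. An *orbit* is a smooth periodic safe trajectory whose poses form an embedded circle in $\mathcal X$. Its path in $\Omega$ may cross itself.

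Write $\xi\to\eta$ if a safe trajectory of positive finite duration leads from $\xi$ to $\eta$. The reverse of $\xi=(q,v)$ is $\xi^\dagger=(q,-v)$.

**Definition 2** (Doomed poses, reversible poses and pivots).

- A pose is *doomed* if no safe trajectory starting from it exists for all $t\ge0$.
- A pose $\xi$ is *reversible* if $\xi\to\xi^\dagger\to\xi$. The set of reversible poses is $\mathcal R$, and its connected components are called *rooms*.
- A position $q$ is a *pivot* if $(q,v)\to(q,v')$ for all $v,v'\in\mathbb S^{n-1}$.

A reversible pose lies on a closed safe trajectory, so it is not doomed. Every pose at a pivot is reversible. We denote by $b(q)\in[0,1]$ the fraction of headings at $q$ that are not reversible.

### B. Problem Description

**Problem 1.** With no assumption on the shape of $\Omega$ or the number of obstacles, bound the set of irreversible poses, give a condition for an orbit to exist, and steer the reversible poses to orbits by feedback satisfying (4).

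## IV. Reachable Sets and the Flux Inequality

### A. Properties of Reachability

**Lemma 3** (Reachability). *The following hold:*

*(a) The relation $\to$ is transitive, and $\xi\to\eta$ if and only if $\eta^\dagger\to\xi^\dagger$.*

*(b) The set $\{(\xi,\eta):\xi\to\eta\}$ is open. Hence $\mathcal R$ and the set of pivots are open.*

*(c) Any pose of a room can be steered to any other within that room.*

*(d) Every room contains an orbit.*

*Proof.* (a) Concatenate trajectories, or traverse them backward.

(b) Let $\gamma:[0,T]\to\Omega$ be safe. Take a smooth $\beta$ that equals $1$ near $0$ and vanishes for $t\ge t_0$, where $t_0<T/2$. To change the end poses by $(\delta q_j,\delta v_j)$, $j=0,1$, add
$$\beta(t)(\delta q_0+t\,\delta v_0)+\beta(T-t)(\delta q_1+(t-T)\delta v_1)$$
to $\gamma$. For small changes, this perturbation is small in $C^2$. The new curve $\tilde\gamma$ lies in $\Omega$, and its curvature is at most $|\tilde\gamma''|/|\tilde\gamma'|^2$, which stays below $k$ by compactness. Reparametrize it by arc length. Openness of the pivot set also uses compactness of the sphere.

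(c) Mutual reachability is an equivalence relation on $\mathcal R$ with open classes, so each room lies in one class. Let $\zeta$ be an intermediate pose on a trajectory from $\xi$ to another pose of its room. Then $\xi\to\zeta\to\xi$, and (a) gives
$$\zeta\to\xi\to\xi^\dagger\to\zeta^\dagger\to\xi^\dagger\to\xi\to\zeta.$$
The trajectory therefore stays in $\mathcal R$, and hence in the room.

(d) Take a closed trajectory in the room. Its position is injective on all time intervals of some fixed length, so it has a shortest closed subtrajectory. The poses of this subtrajectory form a simple closed curve. Extend it periodically and mollify it. The mollified curves converge in $C^1$, and their second derivatives are local averages of the original one. The strict curvature bound and the injectivity of the pose curve thus persist under fine mollification and reparametrization by arc length. ∎

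### B. Splitting the Irreversible Poses

Call an open set $F\subset\mathcal X$ a *future set* if $\xi\in F$ and $\xi\to\eta$ imply $\eta\in F$. Closures and boundaries below are relative to $\mathcal X$.

**Lemma 4** (Splitting). *There is a future set $F$ such that $F$, $F^\dagger$ and $\mathcal R$ are pairwise disjoint and cover $\mathcal X\setminus(\partial F\cup\partial F^\dagger)$. Moreover, $\partial F$ has measure zero. Consequently, the sections $F_q=\{v:(q,v)\in F\}$ satisfy*
$$|F_q|=\tfrac12\,b(q)\,|\mathbb S^{n-1}|\quad\text{for almost every }q. \tag{5}$$

*Proof.* Consider the future sets $F$ with $F\cap F^\dagger=\emptyset$. This family contains the empty set and is closed under unions of chains. By Zorn's lemma it has a maximal element $F$. No reversible pose lies in $F$, because its reverse would then lie in $F$ too. By symmetry, none lies in $F^\dagger$.

Let $\xi\notin\operatorname{cl}F\cup\operatorname{cl}F^\dagger$, and put $I=\{\eta:\xi\to\eta\}$. By Lemma 3, $I$ is a future set. Since $\xi\in\operatorname{cl}I$, we have $I\not\subset F$. Also $I\cap F^\dagger=\emptyset$, because $\xi\to\eta$ and $\eta^\dagger\in F$ would give $\xi^\dagger\in F$.

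By maximality, $F\cup I$ meets its reverse. The only remaining possibility is $I\cap I^\dagger\neq\emptyset$. Thus $\xi\to\eta$ and $\xi\to\eta^\dagger$ for some $\eta$, which gives $\xi\to\eta\to\xi^\dagger$. The same argument applies to $\xi^\dagger$, so $\xi\in\mathcal R$.

Finally, suppose $\xi\in\operatorname{cl}F$ and $\xi\to\eta$. By Lemma 3(b), $\eta$ is reachable from a pose of $F$, so $\eta\in F$. Hence a segment in $\Omega$ parallel to $v$ contains at most one point $q$ with $(q,v)\in\partial F$. A line meets $\Omega$ in countably many intervals, so Fubini's theorem gives $|\partial F|=0$. Equation (5) follows. ∎

### C. The Flux Inequality

**Lemma 5** (Flux inequality). *Let $F$ be a future set and $p(q)=\operatorname{Per}(F_q)/\sigma$. Every Lipschitz function $\varphi\ge0$ with compact support in $\Omega$ satisfies*
$$(n-1)\int_\Omega\varphi\,k\,p\,dq\le\int_\Omega|\nabla\varphi|\min\{1,p\}\,dq. \tag{6}$$

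*Proof.* Define the bounded vector field $J(q)=\int_{F_q}v\,dv$. Fix a ball $B$ with closure in $\Omega$, a constant $0<k_0<\inf_Bk$, and a field $Y$ as in (3). Let $\Phi_t$ be the flow of $Z=(v,k_0Y(v))$. Its trajectories are safe while they remain over $B$.

Take $0\le\varphi\in C_c^\infty(B)$, regarded as a density on poses, and let $\varphi_t$ be its push-forward by $\Phi_t$. Since $F$ is a future set, for small $t>0$ we have
$$\int_F\varphi_t=\int_{\Phi_t^{-1}(F)}\varphi\ \ge\int_F\varphi.$$
Differentiating at $t=0$ gives $\int_F\operatorname{div}(\varphi Z)\le0$. Equivalently,
$$k_0\int\varphi(q)\Big(\int_{F_q}\operatorname{div}Y\,dv\Big)dq\le-\int\nabla\varphi\cdot J\,dq. \tag{7}$$

With $Y=0$, this shows that $\operatorname{div}J$ is a nonnegative distribution, and therefore a Radon measure on $\Omega$. Let $j$ be the density of its absolutely continuous part. By (7), $j(q)\ge k_0\int_{F_q}\operatorname{div}Y\,dv$ almost everywhere in $B$.

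The supremum in (3) can be taken over a countable $C^1$-dense family of fields. Hence $p$ is measurable and $j\ge k_0\sigma p$ almost everywhere in $B$. Using countably many balls and rational $k_0$, continuity of $k$ gives $j\ge\sigma kp$ almost everywhere in $\Omega$. Thus
$$\sigma\int\varphi kp\,dq\le\int\varphi\,d(\operatorname{div}J)=-\int\nabla\varphi\cdot J\,dq.$$
The last identity extends to compactly supported Lipschitz $\varphi$ by mollification. Lemma 2(b) gives $(n-1)|J|\le\sigma\min\{1,p\}$, and (6) follows. ∎

## V. Sharp Bounds Under a Bounded Turn Rate

In this section, $k\equiv1/\rho$.

### A. The Area–Perimeter Law

**Theorem 1** (Isoperimetric bound on irreversible poses). *Let $\Omega\subset\mathbb R^n$ be a bounded geofence with perimeter $P<\infty$, and let $\rho>0$.*

*(a) The irreversible fraction $b$ satisfies*
$$\int_\Omega\Psi_n(b(q))\,dq\le\frac{\rho P}{n-1}. \tag{8}$$

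*(b) The irreversible poses, and hence the doomed poses, form at most the fraction $\rho P/((n-1)|\Omega|)$ of $\mathcal X$.*

*(c) If $(n-1)|\Omega|>\rho P$, then $\Omega$ contains an orbit.*

*Proof.* Take $F$ from Lemma 4. By (5) and Lemma 1, $p\ge\Psi_n(b)$ almost everywhere. Inserting (2) into (6) gives
$$\frac{n-1}{\rho}\int\varphi_\varepsilon\,\Psi_n(b)\,dq\le\int|\nabla\varphi_\varepsilon|\,dq.$$
Let $\varepsilon\downarrow0$ along a sequence that realizes (1). Fatou's lemma yields (a), and Lemma 2(a) then yields (b). Under the hypothesis of (c), $\mathcal R$ is nonempty, so Lemma 3(d) applies. ∎

For $n=2$, (8) says that $|\{b>0\}|\le\rho P$. We now pass from almost every heading to every heading.

**Theorem 2** (Area–perimeter law). *In every bounded planar geofence with perimeter $P<\infty$, and for every $\rho>0$, the positions that are not pivots have area at most $\rho P$. In particular, outside a set of this area, no heading is doomed.*

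*Proof.* Fix $\rho'>\rho$. By Theorem 1, outside a set of area at most $\rho'P$, almost every heading is reversible for the radius $\rho'$. We show that each such position $q$ is a pivot for the radius $\rho$. Letting $\rho'\downarrow\rho$ then proves the theorem.

Put $t_0=\frac12\min\{d(q),\rho\}$. Fix a smooth $\beta$ with $\beta(0)=0$, $\beta'(0)=1$ and $\beta=0$ on $[t_0,\infty)$. Let $(q,v)$ be reversible for $\rho'$, and let $\gamma:[0,T]\to\Omega$ be a corresponding trajectory from $(q,v)$ to itself. Its velocity has a positive component along $v$ before time $\pi\rho'/2$, so $T>2t_0$.

For headings $v_0,v_1$ within distance $\varepsilon$ of $v$, define
$$\tilde\gamma(t)=\gamma(t)+\beta(t)(v_0-v)-\beta(T-t)(v_1-v).$$
This curve joins $(q,v_0)$ to $(q,v_1)$. Its modified parts lie within $d(q)/2+C\varepsilon$ of $q$, and its curvature is at most
$$\frac{1/\rho'+C\varepsilon}{(1-C\varepsilon)^2},$$
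where $C$ depends only on $\beta$. Hence there is an $\varepsilon>0$, independent of $v$ and $\gamma$, for which $\tilde\gamma$ is safe for $\rho$ after reparametrization.

The available headings $v$ are dense. Therefore $(q,v_0)\to(q,v_1)$ whenever $|v_0-v_1|<\varepsilon/2$. Transitivity extends this to all pairs of headings. ∎

The maneuvers can also be kept local, at a small cost in area.

**Corollary 1** (Local maneuvers). *In the setting of Theorem 2, let $L>0$. There is a square grid of side $L$ such that, outside a set of area at most $\rho P+4\rho|\Omega|/L$, every position is a pivot using only trajectories within its own grid cell.*

*Proof.* Let $U$ be $\Omega$ with the grid lines removed. On average over translations of the grid, the points of $\Omega$ within $\varepsilon$ of these lines have area at most $4\varepsilon|\Omega|/L$. By Fatou's lemma along a sequence realizing (1), some translation satisfies $P(U)\le P+4|\Omega|/L$. Apply Theorem 2 to $U$. ∎

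**Corollary 2** (Curved workspaces). *Let $\Omega$ be a nonempty, relatively compact, open proper subset of a complete connected Riemannian $n$-manifold, and let (4) bound the geodesic curvature. Then Theorem 1(a) and (b) hold. In particular, if $(n-1)|\Omega|>\rho P$, then $\Omega$ contains a closed $C^1$, piecewise $C^2$ curve of geodesic curvature less than $1/\rho$.*

*Proof.* Let $\mathcal X$ be the unit tangent bundle over $\Omega$, with Liouville measure $dq\,dv$. Three steps need adjustment. In Lemma 3(b), perturb in charts around the endpoints, where geodesic curvature depends continuously on the $2$-jet. In Lemma 4, apply Fubini's theorem in flow boxes of the geodesic flow. In Lemma 5, identify the fibers over $B$ with $\mathbb S^{n-1}$ by an orthonormal frame, and let $Z$ be the geodesic spray plus $k_0Y$. The spray preserves Liouville measure and differentiates $\varphi(q)$ to $\nabla\varphi\cdot v$, so (7) is unchanged. ∎

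### B. Sharpness

**Theorem 3** (Equality cases and optimality).

*(a) Let $\Omega$ be a bounded planar geofence bounded by finitely many disjoint smooth Jordan curves and lying on one side of each. For all sufficiently small $\rho$, the non-pivots have area exactly $\rho P$. So do the positions that have a doomed heading.*

*(b) Equality holds in (8) for every ball of radius $R\ge2\rho$ in $\mathbb R^n$. It still holds after removing a closed ball of radius $a$, centered at distance $\lambda$ from the center, provided that*
$$\lambda+\sqrt{a^2+2\rho a}\le\sqrt{R^2-2\rho R}. \tag{9}$$

*(c) For every $n\ge2$ and $c<1$, there is a bounded convex geofence with $(n-1)|\Omega|>c\rho P$ that contains no closed safe trajectory.*

*Proof.* See Appendix A. ∎

Part (a) rests on Holditch's area identity [18]. It shows that $\rho P$ is the exact loss when walls do not interact. By Theorem 2, no interaction between walls can push the loss above this value.

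### C. Illustrative Examples

**Example 1** (Nonconcentric circles). Consider the region between two nested circles of radii $a$ and $R$ that satisfy (9). By Theorems 2 and 3(b), the non-pivots have area exactly $2\pi\rho(R+a)$, whatever the offset $\lambda$.

**Example 2** (An orbit exists, but no circle does). On each line $y=2j$, $j\in\mathbb Z$, place closed walls of length $10$, separated by gaps of length $1$ centered at $x\in11\mathbb Z+5.5j$. Let $\Omega$ be a large open square with the walls removed, and take $\rho=1.08$. As the square grows, $|\Omega|/P\to22/20>\rho$. Thus $\Omega$ has pivots and contains an orbit.

However, $\Omega$ contains no circle of radius at least $\rho$. Gaps in adjacent rows are at least $4.5$ apart horizontally. The distance from any point to the walls is therefore at most
$$\max_{0\le y\le2}\min\big\{2-y,\sqrt{y^2+1/4}\big\}=17/16<\rho.$$
So such a circle would have to enclose a wall, and its radius would exceed $5$. It would then cross two adjacent rows near its leftmost point at abscissas less than $5-\sqrt{21}<1$ apart. These crossings cannot both lie in gaps.

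## VI. Barrier-Type Turn Rates and Feedback Design

### A. Reaching Every Pose

Barrier designs allow the turn rate to grow near a constraint. The flux inequality shows how much growth is needed.

**Theorem 4** (Turn rates that give controllability). *Let $\Omega\subset\mathbb R^n$ be a connected geofence. In each of the following cases, $\mathcal X$ is a single room.*

*(a) $\Omega$ is bounded, $P<\infty$, and $k=\kappa(d)$, where $\kappa$ is positive and continuous on $(0,\infty)$ with $\int_0^1\kappa(s)\,ds=\infty$.*

*(b) $k=K/d$ with $K>1$, with no further assumption on $\Omega$.*

*If the integral in (a) is finite, every ball has doomed poses. If $K\le1$, then $\mathbb R^n\setminus\{0\}$ contains no closed safe trajectory.*

*Proof.* Suppose we have a locally Lipschitz $w>0$ and compactly supported Lipschitz functions $0\le\chi_j\le1$ such that, for some $c<1$,
$$|\nabla w|\le c(n-1)kw,\qquad \chi_j\to1\text{ pointwise},\qquad \int w|\nabla\chi_j|\to0. \tag{10}$$
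Take $F$ from Lemma 4 and insert $\varphi=w\chi_j$ into (6). This gives
$$(1-c)(n-1)\int w\chi_jk\min\{1,p\}\,dq\le\int w|\nabla\chi_j|\,dq.$$
Hence $p=0$ almost everywhere. By (5) and Lemma 1, the open set $F$ is null and therefore empty. Lemma 4 now gives $\mathcal R=\mathcal X$, which is connected. It remains to arrange (10).

(a) Take $w=\exp\big(-\frac12\int_d^1\kappa\big)$ and $\chi_j=\varphi_{\varepsilon_j}$, where $\varepsilon_j$ realizes (1). Then $|\nabla w|\le kw/2$. Also, $w\to0$ uniformly as $d\to0$, while $\int|\nabla\chi_j|$ stays bounded.

(b) Fix $z\notin\Omega$ and $n-1<a<(n-1)K$, and take $w=\min\{d^a,|q-z|^{-a}\}$. Since $|q-z|\ge d$, we have $|\nabla w|\le aw/d$. For $\chi=\varphi_\varepsilon\min\{1,(2-|q-z|/L)_+\}$ and $\varepsilon\le1/2$,
$$\int w|\nabla\chi|\le C_n\big(\varepsilon^{a-1}L^n+L^{n-1-a}\big).$$
This tends to zero if $L\to\infty$ and $\varepsilon\to0$ fast enough.

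For the first converse, start in a ball of radius $R$, at distance $\delta<R/2$ from the boundary and heading radially outward. While the angle between $v$ and the outward radial direction is at most $\pi/3$, we have $\dot d\le-1/2$. During that time, the angle changes by at most $2\int_0^\delta\kappa+4\delta/R$. This is less than $\pi/3$ for small $\delta$, so the robot hits the boundary.

For the second converse, $\frac{d^2}{dt^2}\frac12|q|^2=1+q\cdot u>1-K\ge0$, which excludes closed trajectories. ∎

### B. Control Design

**Theorem 5** (Almost global stabilization in a room). *Let $\Omega$ be bounded, let $W$ be a room for (4), and let $\Gamma\subset W$ be the pose curve of any orbit. There is a smooth time-invariant feedback on $W$, satisfying (4), for which $\Gamma$ is an asymptotically stable periodic solution. The initial poses whose trajectories stay in $W$ and converge to $\Gamma$ form an open set of full measure in $W$.*

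*Proof.* See Appendix B. ∎

**Corollary 3** (Solution to Problem 1). *Let $\Omega$ be bounded.*

*(a) If $k\equiv1/\rho$ and $P<\infty$, one smooth feedback on $\mathcal R$ safely steers all poses of $\mathcal X$, except a fraction at most $\rho P/((n-1)|\Omega|)$, to orbits. One orbit can be prescribed in each room.*

*(b) Under either hypothesis of Theorem 4, with $\Omega$ connected, every orbit can be safely stabilized from almost every pose of $\mathcal X$.*

*Proof.* Rooms are disjoint open sets, so there are countably many. Apply Theorem 5 in each, together with Lemma 3(d) and Theorem 1 or Theorem 4. ∎

In the setting of [1], part (b) applies with $k=K/d$ once $K$ exceeds both $1$ and the largest value of $d$ on the desired unit circle. It gives safe convergence from almost every initial pose inside the fence.

## VII. Conclusion and Further Remarks

We have bounded the cost of a turning limit in a bounded geofence by the size of its boundary. In the plane, an area of at most $\rho P$ is lost, and smooth fences lose exactly this much for small $\rho$. In every dimension, $(n-1)|\Omega|>\rho P$ guarantees an orbit, and the constant is optimal.

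The results have three limitations. They do not bound the length of a maneuver. Under a bounded turn rate, a geofence can have several rooms, so a single orbit need not be reachable from all pivots. The feedback is given by a convergent series, and it need not extend continuously to the boundary of its room. Its exceptional null set cannot be removed in general, because the basin of an orbit has the cohomology of a circle [19, Proposition 1].

Moving fences and wind break the time-reversal symmetry used in Lemma 4. Finding the corresponding sharp bounds is a natural next problem.

## Appendix A: Proof of Theorem 3

**(a)** Extend $d$ to the signed distance, positive in $\Omega$. It is smooth in a tubular neighborhood $\{|d|<r_0\}$ of the boundary. Assume $4\rho<r_0$, and let $c_\pm=q\pm i\rho v$ be the two turning centers.

*Step 1: a family of doomed poses.* Suppose $q\in\operatorname{cl}\Omega$ and $d(c_\pm)<\rho$. The segment $[c_-,c_+]$ lies in the tubular neighborhood. If $\nabla d\cdot v$ vanished somewhere on it, the segment would lie on a normal line. One of its ends would then have distance $d(q)+\rho\ge\rho$, a contradiction. So $\nabla d\cdot v$ has a constant sign on the segment. Reversing $v$ if necessary, take this sign to be negative.

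Along a safe trajectory, $\dot c_\pm=(1\mp\rho\omega)v$. Both $d(c_+)$ and $d(c_-)$ are therefore nonincreasing, and the sign persists. The trajectory stays in a compact set on which $\nabla d(c_\pm)\cdot v\le-c_0<0$. Hence $\frac{d}{dt}[d(c_+)+d(c_-)]\le-2c_0$. Since $d(c_\pm)\ge-\rho$, the pose is doomed.

*Step 2: the positions covered.* Parametrize a boundary curve $\gamma$ of length $L$ by arc length, with $\Omega$ on its left. Put $\nu=i\gamma'$ and $c=\gamma+\rho\nu$. Consider
$$e=\frac{c(s+\rho\tau)-c(s)}{2\rho}=\frac\tau2\int_0^1c'(s+t\rho\tau)\,dt.$$
This is smooth at $\rho=0$, where it equals $\tau\gamma'(s)/2$. By the implicit function theorem, $|e|=1$ has a smooth periodic solution $\tau(s,\rho)$ near $2$.

Thus $m=c+\rho e$ is the midpoint of a chord of $c$ of length $2\rho$. We have $m=\gamma+O(\rho)$ in $C^1$ and $d(m)=\rho+O(\rho^2)$. For small $\rho$, the curve $m$ is therefore a normal graph over $\gamma$, and the two curves bound a collar in $\Omega$.

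Translate the chord from $m(s)$ toward the boundary along $-\nabla d(m(s))$. Since $\nabla d$ varies by only $O(\rho)$ over the region swept, both ends move into $\{d<\rho\}$. By Step 1, every point of the open collar has a doomed heading.

*Step 3: the area.* Let $\mathcal A(z)=\frac12\oint\Im(\bar z\,dz)$ be the signed area of a closed curve. Expanding $c=\gamma+\rho\nu$ gives
$$\mathcal A(c)=\mathcal A(\gamma)-\rho L+\rho^2\mathcal A(\nu).$$
Both curves $m\pm\rho e$ traverse $c$ once. Averaging their signed areas gives Holditch's identity
$$\mathcal A(c)=\mathcal A(m)+\rho^2\mathcal A(e).$$
The unit vectors $e$ and $\nu$ have the same winding number, so $\mathcal A(e)=\mathcal A(\nu)$. The collar thus has area $\mathcal A(\gamma)-\mathcal A(m)=\rho L$.

For small $\rho$, the collars of different boundary curves are disjoint, and their total area is $\rho P$. Theorem 2 gives the reverse inequality.

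**(b)** Place the origin at the center of one boundary sphere. Put $r=|q|$, $s=q\cdot v$ and $\ell=|q-sv|$. Along a trajectory, $\frac{d}{dt}\ell^2=-2s\,q\cdot u$ and $|q\cdot u|\le\ell/\rho$. Hence $|\dot\ell|\le|s|/\rho$ almost everywhere. The two functions
$$H_\pm=r^2\pm2\rho\ell$$
are therefore nondecreasing while $s>0$ and nonincreasing while $s<0$.

Consider the outer sphere. If $s=0$ and $r<R$, then $H_-=r^2-2\rho r\le R^2-2\rho R$, because $R\ge2\rho$. A pose with $H_->R^2-2\rho R$ thus has $s\ne0$. Either it or its reverse has $s>0$ and keeps $s>0$ along every safe trajectory. Such a pose is irreversible.

For the inner sphere, $s=0$ and $r>a$ imply $H_+>a^2+2\rho a$. The same argument with $s<0$ shows that poses with $H_+<a^2+2\rho a$ are irreversible.

In the two cases, these conditions read $\ell<\ell_0(r)$, where
$$\ell_0=\frac{r^2-R^2+2\rho R}{2\rho}\quad\text{for }\sqrt{R^2-2\rho R}<r<R,$$
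$$\ell_0=\frac{a^2+2\rho a-r^2}{2\rho}\quad\text{for }a<r<\sqrt{a^2+2\rho a}.$$
They describe antipodal caps with $\sin\alpha=\ell_0/r\le1$. Since $r\,dr=\rho\,|d\ell_0|$, the outer shell contributes at least
$$|\mathbb S^{n-1}|\int\ell_0^{\,n-2}\,r\,dr=\frac{\rho\,|\mathbb S^{n-1}|R^{n-1}}{n-1}$$
to (8). The inner shell contributes at least the same expression with $a$ in place of $R$. By (9), the shells are disjoint and lie in $\Omega$. The total is at least $\rho P/(n-1)$, so equality holds.

**(c)** Let $\Omega$ be the product of an open $(n-1)$-ball of radius $\rho$ with $(0,L)$. Then $(n-1)|\Omega|/(\rho P)\to1$ as $L\to\infty$.

Suppose there is a closed safe trajectory. Extend it periodically, and let its axial coordinate be maximal at $t=0$. Then $e=v(0)$ is perpendicular to the axis, and $v(t)\cdot e\ge\cos(t/\rho)$ for $|t|\le\pi\rho/2$. Over this interval the robot advances at least $2\rho$ along $e$, which is impossible in $\Omega$. ∎

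## Appendix B: Proof of Theorem 5

*Step 1: a local stabilizer.* Let $\gamma(s)$ be the orbit, and choose a smooth periodic orthonormal normal frame $N_1,\dots,N_{n-1}$. Since $\Gamma$ is embedded, each nearby pose has a representation $q=\gamma(s)+\sum e_jN_j(s)$ that depends smoothly on the pose. The derivative $\dot e$ is also a smooth function of the pose, and $\dot e_j=v\cdot N_j$ when $e=0$. Hence $(s,e,\dot e)$ are coordinates near $\Gamma$.

Moreover, $\ddot e$ is affine in $u$, with linear part $u\mapsto(u\cdot N_j)_j$ on $\Gamma$. This map is invertible on $v^\perp$, so a unique smooth feedback $u_0$ near $\Gamma$ gives $\ddot e=-e-\dot e$. On $\Gamma$ it equals $\gamma''$, and so it satisfies (4) nearby.

Let $Q(e,\dot e)$ be a strict quadratic Lyapunov function for this linear equation. Scale it so that the sets $U_j=\{Q<j\}$, $j=1,2,3$, have compact closure in $W$ and in the region where $u_0$ satisfies (4).

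*Step 2: transported densities.* Let $Z_t=(v,u_t(q,v))$, $0\le t\le T$, be smooth in the pose and piecewise continuous in $t$. Let $\psi_t$ be the push-forward of a smooth compactly supported density $\psi_0\ge0$ by its flow. Assume that the supports stay in $W$ and that $u_t$ satisfies (4) on them. Then
$$\mu=\int_0^T\psi_t\,dt,\qquad G=\int_0^T\psi_tZ_t\,dt=(\mu v,m)$$
are smooth and compactly supported in $W$. By averaging and the continuity equation,
$$m\perp v,\qquad |m|<k\mu\ \text{ where }\mu>0,\qquad \operatorname{div}G=\psi_0-\psi_T. \tag{11}$$

We construct such pairs $(\mu_j,G_j)$ for $j\ge0$. For $j=0$, use $u_0$ and a density $\psi^0_0$ that is positive exactly on $U_3$. Take $T$ so large that the final density is supported in $U_1$.

For each $\xi\in W\setminus U_3$, Lemma 3(c) gives a trajectory in $W$ from $\xi$ to $\Gamma$. Stop it when it first reaches $\operatorname{cl}U_2$. If $a(t)$ is its acceleration, use $u_t=a(t)-(a(t)\cdot v)v$ and a density that is positive at $\xi$. When this density has sufficiently small support, the transported supports lie in $W\setminus\operatorname{cl}U_1$, the control satisfies (4) on them, and the final support lies in $U_3$. Select countably many of these pairs, indexed by $j\ge1$, so that the sets $\{\psi^j_0>0\}$ cover $W\setminus U_3$.

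*Step 3: the feedback.* Put $c_0=1$. For $j\ge1$, choose $c_j>0$ so small that $c_j\psi^j_T\le2^{-j-1}\psi^0_0$ and
$$c_j\Big(\|\mu_j\|_{C^j}+\|G_j\|_{C^j}+\sup_W\,(1+k)|\nabla\mu_j|\Big)\le2^{-j}.$$
Now let $\mu=\sum c_j\mu_j$ and $G=\sum c_jG_j=(\mu v,m)$. These are smooth on $\mathbb R^n\times\mathbb S^{n-1}$, and $\{\mu>0\}=W$. Both $\operatorname{div}G$ and $(1+k)|\nabla\mu|$ are bounded on $W$.

Define the feedback on $W$ by
$$u=m/\mu. \tag{12}$$
It satisfies (4) by (11), and it equals $u_0$ on $U_1$. Furthermore,
$$\operatorname{div}G\ge\tfrac12\psi^0_0+\sum_{j\ge1}c_j\psi^j_0>0\quad\text{on }W\setminus U_1. \tag{13}$$

*Step 4: convergence.* The set $U_1$ is forward invariant, and all its poses converge to $\Gamma$. Let $E$ consist of the poses whose maximal forward solution in $W$ never meets $U_1$. Then $E$ is relatively closed in $W$ and invariant under the local flow in both time directions. It remains to show that $|E|=0$.

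Take a smooth $\beta:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. Put $\chi_\delta=\beta(\mu/\delta)$. The field $\chi_\delta G$ has compact support in $W$ and is a multiple of the closed-loop field. Its flow therefore maps $E$ onto itself. Differentiating the volume of $E$ along this flow gives
$$\int_E\chi_\delta\operatorname{div}G=-\int_E\nabla\chi_\delta\cdot G.$$
Since $|G|\le(1+k)\mu$, the right-hand integrand is bounded uniformly in $\delta$. It vanishes outside $\{\delta<\mu<2\delta\}$, whose measure tends to zero as $\delta\downarrow0$. Hence $\int_E\operatorname{div}G=0$, and (13) gives $|E|=0$. ∎
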